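\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\tilde{O}}

\begin{document}

\title{\LARGE \bf Learning Performatively Optimal Feedback Control\\ with Distribution-Free Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the noise in a dynamical system depends on the state and the input, a confidence set calibrated under one controller need not hold under the next. Existing methods alternate between calibration and robust design. If the dependence is weak, they approach a fixed point, which is in general suboptimal. We show that globally optimal performance can be learned, in closed loop and for arbitrarily strong dependence. Our method returns a feedback law and a bound on its loss that fails with probability at most $(1+\eta)p$, whatever the noise distribution. If the conditional quantiles of the noise lie in a known function class, the method terminates, and its bound is at most the optimal worst-case loss over the true $(1-p)$-confidence sets with radii enlarged by $\eps$. The dynamics and the loss are arbitrary, and the noise needs neither a density nor moments. For a $d$-dimensional linear class, $\tO(d^2/(p\eta^2))$ rollouts suffice, with the horizon and $1/\eps$ entering only through logarithms. We prove that this rate is optimal, determine the rate for Lipschitz quantiles, and show that modeling only the quantile at the target level leaves the problem exponentially hard.
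\end{abstract}

\section{Introduction}
A robust controller is designed against a set of disturbances. In practice this set must be learned from trajectories, and the trajectories depend on the controller. Zhang, Ratliff and Dong \cite{zhang24} formulated the resulting problem: find the control with the smallest worst-case loss over the confidence set of the noise that this same control induces. They call its solution \emph{performatively optimal}. Their iteration approaches a different, \emph{performatively stable} control, whose distance from the optimum need not vanish with more data. Their analysis uses a strongly convex and smooth loss, weak decision dependence, aligned worst-case noises and a monotone hazard rate. It covers open-loop control, and they name feedback as the main direction for further work.

In this paper we attain the performatively optimal guarantee, with feedback and without any of these conditions. Our structural assumption is instead a quantile regression model: the upper conditional quantiles of the noise, as functions of the state and input, lie near a known class. For sets described by $K$ scores and a $d$-dimensional linear class, the number of rollouts that is necessary and sufficient is
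\[
\tilde\Theta\!\left(\frac{Kd^2}{p\eta^2}\right).
\]
Here $p$ is the target risk, $\eta$ is the relative slack in that risk, and $K=1$ for balls. The model is needed only for termination and optimality. The returned guarantee remains valid when the model is wrong.

The method plans against \emph{lower} estimates of the radii and stops once the planned sets cover the noise that the plan induces. The main difficulty is that, without a lower bound on the density, a quantile cannot be estimated at any uniform rate. We therefore test many quantile levels at once. A maximal inequality shows that, at each state and input, at least half of the relevant levels behave as though a density bound held. These levels are unknown and vary from point to point, but the method never has to identify them.

Several recent papers study calibration under decision dependence. Mirzaeedodangeh et al.\ \cite{mirz25,mirz26} update a scalar conformal radius for planners and for barrier-function controllers. Given a sensitivity bound they keep every episode safe, which we do not, and they prove convergence under a contraction condition. Zhu and Han \cite{zhu26} study self-consistent solutions of scenario programs. Mahrous and Di Pietro \cite{mahrous26} show that informative coverage at a performative equilibrium is impossible under strong feedback. This does not conflict with our results, which concern the law actually deployed. State-dependent conformal bounds are used for predictive control in \cite{srini26}. To our knowledge, none of these works bounds the data needed to match the global optimum.

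The distinction between stable and optimal decisions comes from performative prediction \cite{perdomo20}, where confidence bounds have been used to minimize expected loss globally \cite{jaga22}. Optimism gives guarantees for the expected cost of nonlinear systems with Gaussian noise \cite{kakade20}, and nearly horizon-free guarantees when the whole transition kernel is modeled \cite{wang24}. Ho et al.\ \cite{ho21} combine a robust control oracle with the selection of consistent models, for uncertainty descriptions that are never violated. Density-free quantile optimization with slack in the level is known for finitely many arms \cite{szorenyi15,howard22}.

We borrow several tools. The eluder dimension and its counting argument are due to Russo and Van Roy \cite{russo13}, and grouping samples by an unknown noise scale is familiar from variance-aware bandits \cite{zhang21}. Our tests apply the sign statistics of finite-sample quantile regression \cite{chern09} on comparison sets of Scheff\'e type \cite{devroye01}. Our first lower bound adapts standard bandit constructions \cite{lattimore20}.

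\section{Problem Statement}
\label{sec_ps}
We study the system
\begin{equation}
x(t+1)=\hat f(t,x(t),u(t))+w(t),\qquad t=0,\dots,T-1,
\end{equation}
where $x(t)\in\bbR^n$, $u(t)\in\bbR^m$, and both $\hat f$ and $x(0)$ are known. Write $z(t)=(t,x(t),u(t))$ and let $Z$ be the set of possible triples. Given the past and $u(t)$, the noise $w(t)$ has an unknown distribution $\mathcal D(z(t))$. Let $\Pi$ be any set of deterministic causal control laws. Let $J(\mathbf x,\mathbf u)$ be any loss, where the value $+\infty$ may encode constraints. All maps are measurable. A \emph{rollout} runs a law from $x(0)$ and reveals the trajectory, and hence the noise.

Confidence sets are described by known real-valued scores $s_1(z,w),\dots,s_K(z,w)$. A radius function $r=(r_1,\dots,r_K)$ on $Z$ defines
\[
C_r(z)=\{w: s_k(z,w)\le r_k(z)\text{ for all }k\}.
\]
The single score $|w|$ gives balls, and the scores $\pm w_j$ give boxes. A step \emph{misses} if $w(t)\notin C_r(z(t))$, and a rollout misses if one of its steps does. Let $V(\pi,r)$ be the supremum of $J$ over all noise sequences that produce no miss under $\pi$, with $\sup\emptyset=-\infty$. The robust control problem is
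\begin{equation}
\label{eq_rc}
V(r)=\inf_{\pi\in\Pi}V(\pi,r).
\end{equation}
The value $V(r)$ is nondecreasing in $r$. As in \cite{zhang24}, we assume a solver that returns a minimizer. An inexact solver adds its tolerance to our bounds on the loss.

For $b\in(0,1)$, define the upper quantile
\[
q_b^k(z)=\inf\{y:\bbP(s_k(z,w)>y)\le b\},\qquad w\sim\mathcal D(z).
\]
It is nonincreasing in $b$ and satisfies
\begin{equation}
\label{eq_q}
\bbP(s_k>q_b^k(z))\le b\le \bbP(s_k\ge q_b^k(z)).
\end{equation}
Fix $p\in(0,1/4]$, and put $\alpha=1-(1-p)^{1/T}$ and $a=\alpha/K$. Then $\alpha\le p\le\alpha T\le2p$. With the radii $q_a=(q_a^1,\dots,q_a^K)$, a rollout of any law misses with probability at most $p$. Our benchmark is
\[
V^\star_\eps=V(q_a+\eps),
\]
so that $V_0^\star$ is the performatively optimal value.

The problem of \cite{zhang24} is the special case of one step whose input and noise are the entire sequences $\mathbf u$ and $\mathbf w$, with one score $|w(t)|$ for each original time. If the loss there is $L_w$-Lipschitz in $\mathbf w$, then $V^\star_\eps\le V_0^\star+L_w\sqrt K\eps$.

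Given $\eta\in(0,1]$, $\eps>0$ and $\delta\in(0,1)$, our goal is to find, with probability at least $1-\delta$, a law $\pi$ whose own rollouts satisfy
\begin{equation}
\label{eq_goal}
\bbP_\pi(J\le V^\star_\eps)\ge1-(1+\eta)p.
\end{equation}

\section{Methods}
Our method keeps the alternation of planning and sampling used in \cite{zhang24}. We call it optimistic iterative refinement of performative control (O-IRPC).

\subsection{Optimistic Iterative Refinement of Performative Control}
The method takes as input a partition of $Z$ into $P$ cells, with $P=1$ for parametric models. A \emph{channel} is a pair consisting of a score and a cell. Each channel has a class $\cG$ of at most $G$ real functions on its cell. Two further inputs are a bound $B>0$ and an integer $D\ge1$, whose roles are given in Assumption~\ref{asm}. Let $\ell$ be the least power of two such that
\[
2^\ell\ge\max\{2+4B/\eps,\ 16\sqrt D,\ 64/(\eta a)\}.
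\]
In particular $\ell\ge8$. Without optimizing constants, set
\[
\nu=\frac{\eps}{32\sqrt D},\qquad
\Lambda=\ln\frac{8KPG\,64^\ell}{\delta},\qquad
N_0=\left\lceil\frac{64\ell^3\Lambda}{p\eta^2}\right\rceil,\qquad
R=2^{29}KPD\ell^2 .
\]
For at most $R$ iterations, the method performs the following steps.
\begin{enumerate}
\item \textbf{Confidence Set Construction:} Compute $r$ from all earlier data by \eqref{eq_r} below.
\item \textbf{Robust Control:} Solve \eqref{eq_rc} to obtain $\pi$.
\item \textbf{Sampling:} Collect $N_0$ rollouts of $\pi$. As soon as more than $(1+\eta/2)pN_0$ completed rollouts have missed, declare the iteration \emph{unsuccessful} and begin the next one.
\item \textbf{Certification:} If this does not happen, stop and return $(\pi,r)$.
\end{enumerate}

\subsection{Confidence Set Construction}
Fix a channel and drop the index $k$. Its \emph{samples} are the pairs $(z,y)$, with $y=s(z,w)$, from the steps at which $z$ was in its cell. We use the grid of levels
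\[
\cB=(a+\omega\mathbb Z)\cap[a,1/2],\qquad\omega=8^{-\ell}.
\]
For distinct $b,b'\in\cB$, let $H(b,b')=8\Lambda\max\{b,b'\}/(b-b')^2$. A pair $(g',b')\in\cG\times\cB$ \emph{rejects} $g\in\cG$ at level $b$ in either of the following cases.
\begin{itemize}
\item We have $b'>b$, at least $H(b,b')$ samples satisfy $g'(z)>g(z)+2\nu$, and the fraction of these with $y>g(z)+\nu$ is at least $(b+b')/2$.
\item We have $b'<b$, at least $H(b,b')$ samples satisfy $g'(z)<g(z)-2\nu$, and the fraction of these with $y\ge g(z)-\nu$ is at most $(b+b')/2$.
\end{itemize}
Let $\cG_b$ consist of the functions that no pair rejects at level $b$ on the current data. The radius for this channel is
\begin{equation}
\label{eq_r}
r(z)=\eps-\nu+\max_{b\in\cB:\ \cG_b\ne\emptyset}\ \min_{g\in\cG_b}g(z),
\end{equation}
with $\max\emptyset=-\infty$. Each level supplies a lower estimate of $q_a$, and at each point we use the largest one.

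\section{Main Results}
We first show that the returned guarantee is valid without any model. We then bound how often a radius can be too small, which yields termination and optimality. We finish with lower bounds.

\subsection{Preliminaries}
\begin{definition}[Eluder dimension \cite{russo13}]
A sequence $z_1,z_2,\dots$ is \emph{$\sigma$-independent} for $\cG$ if for every $j$ some $f\in\cG-\cG$ satisfies $|f(z_j)|>\sigma$ and $\sum_{i<j}f(z_i)^2\le\sigma^2$. The \emph{eluder dimension at scale $\sigma_0$} is the greatest length of such a sequence over all $\sigma\ge\sigma_0$.
\end{definition}

\begin{assumption}[Quantile model]
\label{asm}
In every channel, $\cG$ has eluder dimension at most $D$ at scale $\eps/2$. For every $b\in[a,1/2]$ there is a $g_b\in\cG$ such that $|g_b-q_b|\le\nu$ and $|q_b|\le B$ throughout the cell.
\end{assumption}

The quantiles may depend on $b$ discontinuously, so the noise may have atoms and gaps in its support. We use the following standard form of the Chernoff bound.

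\begin{lemma}[Sequential Chernoff bound]
\label{lem_ch}
Let $0<b<b'\le1/2$, $c=(b+b')/2$ and $H>0$. From an adapted sequence of indicators, select terms by a rule that decides before each term is revealed. Suppose that every selected term has conditional mean at most $b$. Then the probability that, at some time, at least $H$ terms have been selected and their average is at least $c$ is at most
\[
\exp\big(-H(b'-b)^2/(8b')\big).
\]
The same bound holds for conditional means at least $b'$ and an average at most $c$.
\end{lemma}
\begin{proof}
In the first case, the product of $(c/b)^I((1-c)/(1-b))^{1-I}$ over the selected indicators $I$ is a nonnegative supermartingale. On the stated event it reaches $\exp(H\,\mathrm{kl}(c,b))$, where $\mathrm{kl}$ is the Bernoulli relative entropy. Apply Ville's maximal inequality and $\mathrm{kl}(x,y)\ge(x-y)^2/(2\max\{x,y\})$. In the second case, replace $b$ by $b'$ in the product.
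\end{proof}

Since $\Lambda\ge1$, $D\ell^2\le64^\ell$ and $2^{29}\le e^{\ell^3-1}$, our parameters satisfy
\begin{equation}
\label{eq_union}
R\,e^{-\eta^2pN_0/64}\le R\,e^{-\Lambda}e^{1-\ell^3}\le\delta/8 .
\end{equation}

\subsection{Distribution-Free Validity}
\begin{theorem}[Validity]
\label{thm_valid}
For every system, whether or not Assumption~\ref{asm} holds, the following is true with probability at least $1-\delta/8$. If O-IRPC returns $(\pi,r)$, then a new rollout of $\pi$ misses with probability at most $(1+\eta)p$. In particular,
\[
\bbP_\pi(J\le V(r))\ge1-(1+\eta)p .
\]
\end{theorem}
\begin{proof}
Condition on the data preceding an iteration, and suppose that its law misses with probability above $(1+\eta)p$. By Lemma~\ref{lem_ch} with $b=p$ and $b'=(1+\eta)p$, this law is returned with probability at most $e^{-\eta^2pN_0/16}$. Sum over the iterations using \eqref{eq_union}. Finally, a rollout without a miss has $J\le V(\pi,r)=V(r)$.
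\end{proof}

Thus the returned law is optimal for the returned sets, and these sets jointly cover the noise trajectory that the law induces.

\subsection{Counting Underestimated Radii}
In this subsection Assumption~\ref{asm} holds, and the functions $g_b$ are fixed in advance.

\begin{lemma}[Accuracy of the tests]
\label{lem_test}
There is an event $\cE$ of probability at least $1-\delta/4$ on which the following hold in all channels and iterations.
\begin{enumerate}
\item[(i)] We have $g_b\in\cG_b$ for all $b\in\cB$. Consequently $r\le q_a+\eps$ everywhere.
\item[(ii)] Let $h>0$, $b,b\pm h\in\cB$ and $g\in\cG_b$. All but at most $16\Lambda(b+h)/h^2$ samples from earlier iterations satisfy
\[
|g_b(z)-g(z)|\le4\nu+\max_\pm|q_{b\pm h}(z)-q_b(z)| .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a channel, distinct $b,b'\in\cB$ and $g\in\cG$. By \eqref{eq_q},
\[
\bbP(y>g_b(z)+\nu\mid z)\le b\le\bbP(y\ge g_b(z)-\nu\mid z).
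\]
By Lemma~\ref{lem_ch}, the probability that $(g,b')$ ever rejects $g_b$ at level $b$ is at most $e^{-\Lambda}$.

Next consider the test of $g$ at level $b$ by $(g_{b'},b')$. If $b'>b$, the samples it uses have $q_{b'}(z)>g(z)+\nu$, so its indicators have conditional mean at least $b'$. If $b'<b$, they have $q_{b'}(z)<g(z)-\nu$, so its indicators have conditional mean at most $b'$. Outside an event of probability $e^{-\Lambda}$, this test therefore rejects whenever it has at least $H(b,b')$ samples.

Let $\cE$ exclude all of these exceptional events. Their total probability is at most $2KPG|\cB|^2e^{-\Lambda}\le\delta/4$. On $\cE$ we have $\min_{g\in\cG_b}g\le g_b\le q_b+\nu\le q_a+\nu$, which proves (i). If $g\in\cG_b$, then all but at most $H(b,b+h)+H(b,b-h)$ earlier samples satisfy $g_{b+h}-2\nu\le g\le g_{b-h}+2\nu$. Assumption~\ref{asm} now gives (ii).
\end{proof}

Let $\Delta_0$ be the largest integer power of two not exceeding $\eta a/32$, so that $\Delta_0>\eta a/64\ge2^{-\ell}$. A \emph{width} is a number $\Delta\in\{\Delta_0,2\Delta_0,4\Delta_0,\dots,1/4\}$. There are at most $\ell$ widths. For a fixed channel and width, define
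\[
W_b(z)=q_b(z)-q_{a+\Delta}(z)+\eps\quad(a\le b\le a+\Delta),\qquad
h_j=\frac{2^{-j}\Delta}{16\ell}\quad(1\le j\le\ell).
\]
Then $\eps\le W_b\le2B+\eps$, and $\Delta/4$ and all $h_j$ are multiples of $\omega$. Call a grid level \emph{central} if it lies in $[a+\Delta/4,a+3\Delta/4]$. A central level $b$ is \emph{regular} for $z$ if
\begin{equation}
\label{eq_reg}
|q_{b\pm h_j}(z)-q_b(z)|\le2^{-j}W_b(z)\qquad\text{for both signs and all }j .
\end{equation}
The next lemma takes the place of a density assumption. Its proof is the covering argument for the Hardy--Littlewood maximal inequality, applied to $\log W_b$.

\begin{lemma}[Most levels are regular]
\label{lem_reg}
For every $z$, at least half of the central levels are regular.
\end{lemma}
\begin{proof}
The function $\Phi(b)=\log_2W_b(z)$ is nonincreasing and drops by at most $\ell$ on $[a,a+\Delta]$. We have $|2^x-1|\le|x|$ for $|x|\le1$. Hence a central level that violates \eqref{eq_reg} is an endpoint of a closed grid interval $I$, of some length $h_j$, on which $\Phi$ drops by more than $2^{-j}=16\ell|I|/\Delta$.

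Take a minimal subfamily of these intervals with the same union. No point belongs to three of its members. Their drops therefore sum to at most $2\ell$, and their lengths to at most $\Delta/8$. An interval $I$ contains at most $2|I|/\omega$ grid points. So at most $\Delta/(4\omega)$ of the $\Delta/(2\omega)+1$ central levels are irregular.
\end{proof}

Call a sample \emph{$\Delta$-deficient} if $r(z)<q_{a+\Delta}(z)$ for the radius in use when it was collected.

\begin{lemma}[Deficient samples]
\label{lem_count}
Suppose that $\cE$ holds, and fix a channel and a width $\Delta$. Let $S$ be any set of $\Delta$-deficient samples that contains at most $\mu\ge1$ samples from each iteration. Then
\[
|S|\le2\ell D\,(256\ell\Gamma+\mu),\qquad\text{where }\Gamma=2^{12}\ell^2\Lambda(a+\Delta)/\Delta^2 .
\]
\end{lemma}
\begin{proof}
\emph{Choosing a level and a scale.} By Lemma~\ref{lem_reg} and averaging, one central level $b$ is regular for at least half of $S$. Each value $W_b(z)$ lies in $[2\sigma,4\sigma)$ for one of the $\ell$ numbers $\sigma=2^{j-1}\eps$, $0\le j<\ell$. Hence there are a scale $\sigma\ge\eps/2$ and a subset $S'$ with $|S'|\ge|S|/(2\ell)$ on which $b$ is regular and $2\sigma\le W_b<4\sigma$.

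For a sample of $S'$ at the point $z$, let $g$ minimize $g(z)$ over the set $\cG_b$ of its iteration. Call $f=g_b-g$ its \emph{witness}. By \eqref{eq_r}, $g(z)+\eps-\nu\le r(z)<q_{a+\Delta}(z)$. Therefore
\[
f(z)>W_b(z)-2\nu\ge\sigma .
\]

\emph{Sorting into lists.} Start with infinitely many empty lists and process $S'$ in chronological order. Append each sample to the first list on which its witness has $\sum f^2\le\sigma^2$, and say that the preceding lists \emph{refuse} it. Each list is $\sigma$-independent, so it has at most $D$ entries.

Fix a sample with witness $f$. At most $\mu-1$ lists already contain a sample from the same iteration. We show that at most $256\ell\Gamma$ other lists refuse it. Define
\[
\psi=\min\{1,(|f|-4\nu)_+/(4\sigma)\},
\]
and then reset $\psi$ to zero wherever it is at most $2^{-\ell}$. By Lemma~\ref{lem_test}(ii) and \eqref{eq_reg}, the number of samples of $S'$ from earlier iterations with $\psi>2^{-j}$ is at most $16\Lambda(a+\Delta)/h_j^2=4^j\Gamma$. Summing over all samples of $S'$ from earlier iterations gives
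\begin{equation}
\label{eq_energy}
\sum\psi^2\le\sum_{j=1}^{\ell}4^{1-j}\,4^j\Gamma=4\ell\Gamma .
\end{equation}

Consider a refusing list made up of such samples. If $\psi=1$ somewhere on it, then $\sum\psi^2\ge1$ on the list. Otherwise $|f|\le4\nu+4\sigma2^{-\ell}+4\sigma\psi$ throughout the list. Taking Euclidean norms over its at most $D$ entries yields
\[
\sigma<\|f\|\le4\nu\sqrt D+4\sigma2^{-\ell}\sqrt D+4\sigma\|\psi\|\le\frac\sigma2+4\sigma\|\psi\| .
\]
In both cases the list contributes more than $1/64$ to \eqref{eq_energy}. There are thus at most $256\ell\Gamma$ such lists. It follows that at most $256\ell\Gamma+\mu$ lists are ever used, so $|S'|\le D(256\ell\Gamma+\mu)$.
\end{proof}

\subsection{Attaining the Performatively Optimal Value}
From here on, $\tO$ hides factors polylogarithmic in $K,P,T,D,B/\eps,1/p,1/\eta$ and $1/\delta$.

\begin{theorem}[Optimality of O-IRPC]
\label{thm_main}
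Under Assumption~\ref{asm}, with probability at least $1-\delta$, O-IRPC returns a pair $(\pi,r)$ such that
\[
V(r)\le V_\eps^\star\qquad\text{and}\qquad\bbP_\pi(J\le V(r))\ge1-(1+\eta)p .
\]
It solves at most $R=\tO(KPD)$ robust control problems and uses at most
\[
RN_0=O\!\left(\frac{KPD\,\ell^5\Lambda}{p\eta^2}\right)=\tO\!\left(\frac{KPD\ln(2G)}{p\eta^2}\right)
\]
rollouts. On the same event, at most $2pRN_0$ of these rollouts have loss above $V^\star_\eps$.
\end{theorem}
\begin{proof}
On $\cE$, Lemma~\ref{lem_test}(i) gives $V(r)\le V^\star_\eps$ in every iteration. A loss above $V^\star_\eps$ then requires a miss, and at most $(1+\eta/2)pN_0+1\le2pN_0$ rollouts miss in each iteration. In view of Theorem~\ref{thm_valid}, it remains to show that some iteration is successful.

\emph{Separating the misses.} For a step at $z$, let $h$ be its conditional miss probability and put
\[
e_k=\big(\bbP(s_k>r_k(z)\mid z)-a\big)_+ .
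\]
For the analysis only, use an independent coin to label a miss \emph{ordinary} with probability $\min\{1,\alpha/h\}$, and \emph{excess} otherwise. A step is an ordinary miss with conditional probability at most $\alpha$. It is an excess miss with conditional probability $(h-\alpha)_+\le\sum_ke_k$.

Fix an iteration. Given the past, each rollout contains an ordinary miss with probability at most $1-(1-\alpha)^T=p$. Apply Lemma~\ref{lem_ch} with $b=p$ and $b'=(1+\eta/2)p$, padding with zeros if sampling stops early. Except with probability $e^{-\eta^2pN_0/48}$, fewer than $(1+\eta/4)pN_0$ rollouts contain an ordinary miss.

Let $E$ be the running number of excess misses in this iteration, and let $\Sigma$ be the running sum of $e_k$ over its steps and scores. Since $1+(e-1)x\le e^{2x}$ for $x\ge0$, the process $\exp(E-2\Sigma)$ is a supermartingale. Except with probability $e^{-\eta pN_0/16}$, the iteration therefore ends with $E\le2\Sigma+\eta pN_0/16$.

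By \eqref{eq_union}, both bounds hold in all iterations except with probability $\delta/4$. Assume that they do and that $\cE$ holds. Every unsuccessful iteration then has $E>\eta pN_0/4$, and hence
\begin{equation}
\label{eq_sigma}
\Sigma\ge3\eta pN_0/32 .
\end{equation}

\emph{Assigning weights.} Each step yields one sample for each score $k$. Give this sample a \emph{weight} equal to the largest width $\Delta<e_k$, or zero if there is none. Then $e_k$ is at most $\Delta_0$ plus four times the weight. By \eqref{eq_q}, a sample of weight $\Delta>0$ is $\Delta$-deficient.

An iteration has at most $KTN_0$ samples, and $KTN_0\Delta_0\le\eta pN_0/16$. By \eqref{eq_sigma}, the total weight in an unsuccessful iteration is at least
\[
X=\frac{\eta pN_0}{128}\ge\frac{\ell^3\Lambda}{2\eta}\ge1 .
\]

\emph{Counting iterations.} Suppose that all $R$ iterations are unsuccessful. From each one, select samples with total weight in $[X,2X]$, which is possible because no weight exceeds $1/4$. Fix a channel and a width $\Delta$. Each iteration contributes at most $\mu=2X/\Delta$ selected samples of this weight. By Lemma~\ref{lem_count} and $1+a/\Delta\le65/\eta$, their total weight over all iterations is at most
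\[
2\ell D\big(2^{20}\ell^3\Lambda(1+a/\Delta)+2X\big)\le2\ell D\,(130\cdot2^{20}+2)X<2^{29}\ell DX .
\]
Summing over $KP$ channels and at most $\ell$ widths gives a selected weight below $RX$. But each of the $R$ iterations contributed at least $X$, a contradiction. The events excluded above, together with that of Theorem~\ref{thm_valid}, have probability at most $\delta/4+\delta/4+\delta/8<\delta$.
\end{proof}

\begin{corollary}[Linear quantiles]
\label{cor_lin}
Suppose that $q_b^k=\langle\theta_b^k,\phi_k\rangle$ for all $k$ and all $b\in[a,1/2]$, with known features $\phi_k:Z\to\bbR^d$, $|\phi_k|\le1$ and $|\theta_b^k|\le B$. Then \eqref{eq_goal} is achieved with $\tO(Kd)$ iterations and $\tO(Kd^2/(p\eta^2))$ rollouts.

If in addition $p\le1/6$ and the scores have conditional densities bounded above by a known $\bar\rho$, then \eqref{eq_goal} is achieved for the exact optimum $V_0^\star$. The bounds are the same, with $B\bar\rho$ replacing $B/\eps$ in the logarithms.
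\end{corollary}
\begin{proof}
We recall the determinant argument of \cite{russo13}. For a $\sigma$-independent sequence of length $M$ with $\sigma\ge\eps/2$, let $A_j=(\sigma/2B)^2I+\sum_{i<j}\phi(z_i)\phi(z_i)^\top$. The function $f=\langle v,\phi\rangle$ associated with $z_j$ has $v^\top A_jv\le2\sigma^2$. By Cauchy--Schwarz, $\phi(z_j)^\top A_j^{-1}\phi(z_j)>1/2$, so $\det A_{j+1}>\frac32\det A_j$. Bounding the last determinant by its trace gives
\[
(3/2)^M\le\big(1+16B^2M/(d\eps^2)\big)^d .
\]
We may thus take $D=O(d\log(2+B/\eps))$. A $\nu$-net of the parameter ball gives $\ln G\le d\ln(1+2B/\nu)$. Apply Theorem~\ref{thm_main} with $P=1$.

For the second claim, run the method with $p'=(1+\eta/3)p$, slack $\eta/3$ and $\eps=\eta p/(3KT\bar\rho)$. The corresponding level satisfies $a'-a\ge(p'-p)/(KT)=\bar\rho\eps$, so the density bound gives $q_{a'}+\eps\le q_a$. The resulting risk is at most $(1+\eta/3)^2p\le(1+\eta)p$.
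\end{proof}

Corollary~\ref{cor_lin} also covers unknown dynamics. For example, let
\[
x(t+1)=A_1x(t)+A_2u(t)+\big(c_0+c_1|x(t)|+c_2|u(t)|\big)\xi(t),
\]
where $A_1$, $A_2$, the constants $c_i\ge0$ and the distribution of the i.i.d.\ vectors $\xi(t)$ are all unknown. Take $\hat f=0$ and the scores $\pm w_j/(1+|x|+|u|)$. Every quantile is linear in the $n+m+3$ bounded features $(x,u,1,|x|,|u|)/(1+|x|+|u|)$. Given a bound $B$ on the coefficients, $\tO(n(n+m)^2/(p\eta^2))$ rollouts suffice, even if $\xi$ is discrete or has no mean.

\begin{corollary}[Lipschitz quantiles]
\label{cor_lip}
Let $\chi:Z\to[0,1]^\kappa$ be known and $L>0$. Suppose that $|q_b^k|\le B$ and $|q_b^k(z)-q_b^k(z')|\le L\|\chi(z)-\chi(z')\|_\infty$ for all $k$ and all $b\in[a,1/2]$. Then \eqref{eq_goal} is achieved with $\tO(K\lceil32L/\eps\rceil^\kappa/(p\eta^2))$ rollouts.
\end{corollary}
\begin{proof}
Constant functions have eluder dimension at most $D=1$, so $\nu=\eps/32$. Take as cells the preimages of $\lceil L/\nu\rceil^\kappa$ equal cubes. Each quantile varies by at most $\nu$ on a cell. It is therefore within $\nu$ of a constant in $\nu\mathbb Z\cap[-B-\nu,B+\nu]$, and Theorem~\ref{thm_main} applies.
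\end{proof}

\subsection{Lower Bounds}
A method \emph{solves} a family of systems with $N$ rollouts if, on each of them, it uses at most $N$ rollouts and with probability at least $9/10$ returns a law satisfying \eqref{eq_goal}. It may choose its inputs adaptively and at random, and it need not return confidence sets. All our examples have
\[
x(t+1)=w(t)\in\bbR^K,\qquad x(0)=0,\qquad s_k=|w_k|,\qquad J=\max_t\|x(t)\|_\infty,
\]
and $\Pi$ consists of all causal laws with values in the stated input set. In the proofs we append one rollout of the returned law, called the \emph{test rollout}.

\begin{theorem}[Optimality of the rates]
\label{thm_lower}
There is an absolute constant $c>0$ such that the following hold for all $T\ge1$, $p\le1/4$ and $\eta\le1/400$.
\begin{enumerate}
\item[(a)] Let $K,d\ge1$ and $\eps\le\eta$. There is a family satisfying the linear model of Corollary~\ref{cor_lin}, with $d+1$ features and $B=2$, whose solution requires $N+1\ge cKd^2/(p\eta^2)$.
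\item[(b)] Let $\kappa\ge1$ and $M=\lfloor L/(100\eps)\rfloor\ge8$. There is a family satisfying the hypotheses of Corollary~\ref{cor_lip}, with $K=1$ and $B=\eps/\eta$, whose solution requires $N+1\ge cM^\kappa/(p\eta^2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{The noise.} For $|\theta|\le1/2$, let $Y_\theta=(1-U)(1-\theta U)$ with $U$ uniform on $[0,1]$. This is a decreasing function of $U$. Its median is $1/2-\theta/4$, and its density on $[0,1]$ is
\[
\rho_\theta(y)=\big((1-\theta)^2+4\theta y\big)^{-1/2}\in[2/3,2].
\]
Since $|\partial_\theta\rho_\theta|=\rho_\theta^3\,|\theta-1+2y|\le12$, the $\chi^2$ bound on relative entropy gives
\begin{equation}
\label{eq_kl}
\mathrm{KL}(\rho_\theta\|\rho_{\theta'})\le216(\theta-\theta')^2 .
\end{equation}
Let $\gamma=200\eta$, and fix a scale $\lambda\ge\eps/\eta$. We will choose functions $\theta_k(u)\in[-\gamma,\gamma]$ that all equal $\gamma$ at some common input. For each $k$, with probability $2a$, the noise has $k$th coordinate $\lambda Y_{\theta_k(u)}$ and all other coordinates zero. With the remaining probability $1-2\alpha$ it is zero. Then
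\begin{equation}
\label{eq_lbq}
q_b^k(u)=\lambda\Big(1-\frac b{2a}\Big)\Big(1-\frac{b\,\theta_k(u)}{2a}\Big)\quad(b<2a),\qquad q_b^k(u)=0\quad(b\ge2a),
\end{equation}
and $V^\star_\eps=\lambda(1/2-\gamma/4)+\eps$.

\emph{What a successful law must do.} Put $\bar\theta_t=(K\gamma)^{-1}\sum_k\theta_k(u(t))\in[-1,1]$. By the bounds on the density, the conditional probability $h_t$ that $\|w(t)\|_\infty>V^\star_\eps$ satisfies
\[
h_t\ge\sum_k2a\Big(\frac12+\frac{\gamma-\theta_k(u(t))}6-2\eta\Big)=\alpha\Big(1+\frac\gamma3(1-\bar\theta_t)-4\eta\Big).
\]
Let $I_t$ indicate that no such exceedance occurred before step $t$, and let $F=\bbP_\pi(J>V_\eps^\star)$. Telescoping $\bbE[I_t](1-\alpha)^{T-t}$ and using $(1-\alpha)^T\ge3/4$, we obtain
\[
F-p=\sum_{t<T}(1-\alpha)^{T-1-t}\,\bbE[I_t(h_t-\alpha)]
\ge\alpha T\eta\Big(\frac{50}T\sum_{t<T}\bbE[I_t(1-\bar\theta_t)]-4\Big).
\]
If $F\le(1+\eta)p$, then $\alpha T\ge p$ gives $T^{-1}\sum_t\bbE[I_t(1-\bar\theta_t)]\le1/10$. Under such a law, $\Theta=T^{-1}\sum_t\bar\theta_t$ has mean at least $9/10-2F\ge0.39$. Since $\Theta\ge-1$ always, the test rollout of a solving method satisfies
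\begin{equation}
\label{eq_corr}
\bbE[\Theta]\ge0.9\cdot0.39-0.1>1/4 .
\end{equation}

\emph{Part (a).} Take $\lambda=1$, inputs $u=(u_1,\dots,u_K)\in[-1,1]^{Kd}$, and $\theta_k(u)=\gamma\langle v_k,u_k\rangle/d$ with unknown $v\in\{\pm1\}^{Kd}$. By \eqref{eq_lbq}, all quantiles are linear in $\phi_k=(1,u_k/\sqrt d)/\sqrt2$, with coefficients of norm at most $2$.

Here $\Theta=\langle v,\bar u\rangle/(Kd)$, where $\bar u$ is the average input in the test rollout. By \eqref{eq_kl} and the chain rule, if two sign vectors differ in one coordinate, the relative entropy between their distributions over all $N+1$ rollouts is at most
\[
\mathcal K=(N+1)T\cdot2a\cdot216\Big(\frac{2\gamma}d\Big)^2\le\frac{3456(N+1)p\gamma^2}{Kd^2}.
\]
Draw $v$ uniformly. Pairing the sign vectors that differ in coordinate $j$ and applying Pinsker's inequality gives $\bbE[v_j\bar u_j]\le\sqrt{\mathcal K/2}$ for each of the $Kd$ coordinates. Hence \eqref{eq_corr} forces $\mathcal K\ge1/8$, which proves (a).

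\emph{Part (b).} Take $\lambda=\eps/\eta$ and $\chi(z)=u\in[0,1]^\kappa$. Divide the input set into $M^\kappa$ equal cubes with centers $c_j$. In system $j$, let $\theta(u)=\gamma(1-2M\|u-c_j\|_\infty)_+$. By \eqref{eq_lbq}, all quantiles have Lipschitz constant at most $\lambda\gamma M/2=100\eps M\le L$.

Let $\tau_j$ be the fraction of the test rollout's inputs in the interior of cube $j$. Let $n_j$ count such inputs over all $N+1$ rollouts. In system $j$ we have $\Theta\le\tau_j$. Compare with the reference system $\theta\equiv0$, whose expectation we denote by $\bbE_0$. By \eqref{eq_kl}, \eqref{eq_corr} and Pinsker's inequality,
\[
1/4\le\bbE_0[\tau_j]+\sqrt{216\alpha\gamma^2\,\bbE_0[n_j]} .
\]
Now $\sum_j\tau_j\le1$ and $\sum_jn_j\le(N+1)T$. Averaging over $j$ gives $1/8\le\sqrt{432p\gamma^2(N+1)/M^\kappa}$, which proves (b).
\end{proof}

Assumption~\ref{asm} concerns a range of levels, whereas the benchmark involves only $q_a$, as does the Lipschitz assumption of \cite{zhang24}. Our last result shows that Corollary~\ref{cor_lin} fails if only that level, or any fixed finite set of levels, is modeled.

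\begin{theorem}[A fixed set of levels is not enough]
\label{thm_single}
Fix levels $0<b_1<\dots<b_M<1$, which may include $a$, and let $\eps<1/2$. There is a family of scalar systems with inputs in $[-1,1]^d$ and noise in $[0,2\cdot3^M]$ such that every $q_{b_j}$ is affine in $u$, but whose solution requires $(N+1)T\ge e^{d/8}/5$.
\end{theorem}
\begin{proof}
Put $b_0=0$ and $b_{M+1}=1$. Choose $\tau>0$ smaller than every gap $b_{j+1}-b_j$ and smaller than $e^{-d/8}/(4M)$. For $v\in\{\pm1\}^d$, let $y=1-\langle v,u\rangle/d\in[0,2]$. At each step draw a uniform $U$, and for $U\in[b_j,b_{j+1})$ set
\[
w=\begin{cases}3^{M-j}y&\text{if }j\ge1\text{ and }U<b_j+\tau,\\
3^{M-j}\operatorname{median}\{y/3,\,1/2,\,y\}&\text{otherwise.}\end{cases}
\]
This function of $U$ is nonincreasing and right-continuous, so $q_{b_j}=3^{M-j}y$ is affine in $u$. The input $u=v$ produces no noise, so $V^\star_\eps=\eps$. Since $(1+\eta)p\le1/2$, the test rollout of a solving method has $J<1/2$ with probability at least $9/20$.

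Draw $v$ uniformly. Using the same randomness, run the method also on the reference system that has $w=3^{M-j}/2$ for $U\in[b_j,b_{j+1})$. In that system $J\ge1/2$ always. The two runs agree until either $U$ falls in one of the $M$ intervals of length $\tau$, or an input has $|\langle v,u\rangle|>d/2$. The inputs of the reference run are independent of $v$. By Hoeffding's inequality and a union bound over its steps,
\[
\frac9{20}\le(N+1)T\big(M\tau+2e^{-d/8}\big)\le\frac94(N+1)Te^{-d/8}. \qedhere
\]
\end{proof}

Taken together, Theorem~\ref{thm_valid} makes the returned guarantee distribution-free, and Theorem~\ref{thm_main} shows that under a quantile model it matches the performative optimum. By Theorem~\ref{thm_lower}, the number of rollouts is optimal up to logarithms for linear models, and for Lipschitz models with one score in any fixed dimension. Theorem~\ref{thm_single} shows why the model must cover many levels.

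\section{Conclusion}
Globally optimal robust performance under decision-dependent noise can be learned in closed loop without convexity, weak dependence or a condition on the density. Under a $d$-dimensional linear quantile model with $K$ scores, the minimax number of rollouts is $\tilde\Theta(Kd^2/(p\eta^2))$, with only polylogarithmic dependence on the horizon. Our bounds count rollouts and calls to a robust control solver. They do not bound computation, and a direct implementation of \eqref{eq_r} for linear models takes time exponential in $d$. It remains open whether the optimal rate can be attained with polynomial-time calibration, and which benchmark is attainable when every intermediate law must itself be safe.

\begin{thebibliography}{99}
\bibitem{zhang24} H. Zhang, L. J. Ratliff, and R. Dong, ``Distribution-free guarantees for systems with decision-dependent noise,'' arXiv:2403.01072, 2024.
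\bibitem{mirz25} O. Mirzaeedodangeh, E. Shekhtman, N. Matni, and L. Lindemann, ``Safe planning in interactive environments via iterative policy updates and adversarially robust conformal prediction,'' arXiv:2511.10586, 2025.
\bibitem{mirz26} O. Mirzaeedodangeh, E. Shekhtman, N. Matni, and L. Lindemann, ``Robust conformal CBF and CLF controllers via iterative policy updates,'' arXiv:2606.15366, 2026.
\bibitem{zhu26} Q. Zhu and Z. Han, ``Performative scenario optimization,'' arXiv:2603.29982, 2026.
\bibitem{mahrous26} A. Mahrous and R. Di Pietro, ``Conformal prediction at performative equilibrium: The price of performativity,'' arXiv:2611.05277, 2026.
\bibitem{srini26} A. Srinivasan, A. Leeman, and G. Chou, ``Safety beyond the training data: Robust out-of-distribution MPC via conformalized system level synthesis,'' arXiv:2602.12047, 2026.
\bibitem{perdomo20} J. C. Perdomo, T. Zrnic, C. Mendler-D\"unner, and M. Hardt, ``Performative prediction,'' in \emph{ICML}, 2020.
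\bibitem{jaga22} M. Jagadeesan, T. Zrnic, and C. Mendler-D\"unner, ``Regret minimization with performative feedback,'' in \emph{ICML}, 2022.
\bibitem{kakade20} S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, and W. Sun, ``Information theoretic regret bounds for online nonlinear control,'' in \emph{NeurIPS}, 2020.
\bibitem{wang24} Z. Wang, D. Zhou, J. C. S. Lui, and W. Sun, ``Model-based RL as a minimalist approach to horizon-free and second-order bounds,'' arXiv:2408.08994, 2024.
\bibitem{ho21} D. Ho, H. M. Le, J. C. Doyle, and Y. Yue, ``Online robust control of nonlinear systems with large uncertainty,'' in \emph{AISTATS}, 2021.
\bibitem{szorenyi15} B. Sz\"or\'enyi, R. Busa-Fekete, P. Weng, and E. H\"ullermeier, ``Qualitative multi-armed bandits: A quantile-based approach,'' in \emph{ICML}, 2015.
\bibitem{howard22} S. R. Howard and A. Ramdas, ``Sequential estimation of quantiles with applications to A/B testing and best-arm identification,'' \emph{Bernoulli}, vol.~28, 2022.
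\bibitem{russo13} D. Russo and B. Van Roy, ``Eluder dimension and the sample complexity of optimistic exploration,'' in \emph{NeurIPS}, 2013.
\bibitem{zhang21} Z. Zhang, J. Yang, X. Ji, and S. S. Du, ``Improved variance-aware confidence sets for linear bandits and linear mixture MDP,'' in \emph{NeurIPS}, 2021.
\bibitem{chern09} V. Chernozhukov, C. Hansen, and M. Jansson, ``Finite sample inference for quantile regression models,'' \emph{Journal of Econometrics}, vol.~152, 2009.
\bibitem{devroye01} L. Devroye and G. Lugosi, \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem{lattimore20} T. Lattimore and C. Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\end{thebibliography}

\end{document}
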